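# A Short Proof of the $H^3$ Rate for Offline KL-Regularized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A KL penalty toward a reference policy lets an offline learner reach accuracy $\epsilon$ from order $1/\epsilon$ samples. For a discounted Markov decision process with $K$ state-action pairs, effective horizon $H$ and concentrability $C$, Liu (2026a) proved that pessimistic soft value iteration has the minimax sample complexity $\widetilde O(KCH^3/(\beta\epsilon))$ at temperatures $\beta\ge1.4H$. That proof is long, and it does not extend to small temperatures. We give a short, self-contained proof for the same estimator, covering both fixed designs and reference trajectories. It sums the variances along the learner's own path and then changes measure once, at a cost paid by a KL term already present in the loss. The argument needs no condition on $\beta$ and saves a factor $\log n$. A few more lines give the rate $KCH^3/(\epsilon\max\{\epsilon,\beta\})$, up to one logarithm, at every temperature and without a burn-in, which was left open. We also give a short proof of Liu's power-law coverage bound.

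## 1 Introduction

In KL-regularized reinforcement learning (RL), a policy collects reward and is charged $\beta$ times its divergence from a reference policy $\pi_{\rm ref}$. An offline learner has to approach the best such policy $\pi^*$ using $n$ recorded transitions. The main theorem of Liu (2026a, Theorem 5) says that pessimistic soft value iteration (PSVI) with a Bernstein penalty has loss $\widetilde O(KCH^3/(\beta n))$ when $\beta\ge1.4H$. This matches the lower bound in the same paper.

The hard part is the power of $H$. The penalty involves the variance of the *estimated* value function, whereas coverage is assumed along the path of the *optimal* policy. Liu bounds the sum of these variances along the optimal path by an energy inequality, which can be solved only for $\beta$ above about $1.31H$. The proof also uses a lemma on exponential tilts, three applications of the Donsker–Varadhan inequality, a two-part decomposition of the Bellman residual, and separate arguments on either side of $\beta=3.6H$. To our knowledge it is the only earlier proof.

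We replace these steps by an identity and two lemmas. Along the path of the learned policy $\hat\pi$, the variances sum to at most $2H^2$ by Jensen's inequality (Lemma 3). A change-of-measure inequality (Lemma 4) combines this bound under $\hat\pi$ with coverage under $\pi^*$. It costs the square root of the divergence $\Delta$ between the two path laws. The loss contains the term $-\beta\Delta$, so completing a square finishes the proof.

The result, Theorem 5, contains both parts of Liu's theorem and holds for every $\beta>0$ (Table 1). Proposition 6 adds the rate for $\epsilon>\beta$, and Theorem 8 sharpens Liu's coverage theorem. Neither is needed for Theorem 5. The only outside results we use are the scalar concentration inequalities stated in Section 3.

**Table 1.** Sufficient sample sizes for PSVI under a fixed design, up to absolute constants.

| | Liu (2026a) | This paper (Corollary 7) |
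|---|---|---|
| $\beta\ge1.4H$ | $KCH^3\iota(2+\log n)/(\beta\epsilon)$ | $KCH^3\iota/(\beta\epsilon)$ |
| $\beta<1.4H$ | rates with $H^4$, or with $H^3$ after a burn-in | $KCH^3\iota/(\epsilon\max\{\epsilon,\beta\})$ |
| penalty parameter $\iota$ | $\log(8KHn^2/\delta)$ | any $\iota\ge\log(5K/\delta)$ |

## 2 Related work

**KL-regularized learning.** The model, the estimator and the use of the Bellman residual as a perturbation of the reward are taken from Liu (2026a). Ji et al. (2026) found the offline rate for multi-armed bandits. Hao et al. (2026) obtained a $1/\epsilon$ rate for episodic problems with a higher power of $H$. With a generative model, Liu (2026b) proved the $H^3$ rate for the plug-in estimator. That analysis also follows the learner's trajectories, but it needs at least order $H$ samples at every pair.

**Unregularized RL.** Lemma 3 is a form of the total-variance argument of Azar et al. (2013). The floor in the penalty, the resulting contraction and the subsampling of trajectories originate with Li et al. (2024). Proposition 6 adapts their self-bounding argument. Leave-one-out decoupling for this kind of problem is due to Agarwal et al. (2020). Zurek and Chen (2026) showed, for the plug-in estimator, that monotonicity of a scalar residual makes the usual grid unnecessary. Lemma 2 applies the same idea to PSVI.

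**Change of measure.** Moulin and Neu (2023, Lemma A.1) compare occupancy measures through the divergence between policies, which corresponds to the case of constant $v$ in Lemma 4. Foster et al. (2024) bound value gaps in imitation learning by a variance and a trajectory Hellinger distance, using a stopping time. Our proof of Lemma 4 joins two classical devices. One is the summation by parts behind the martingale Carleson embedding theorem. The other is the pathwise proof of Doob's $L\log L$ inequality (Acciaio et al., 2013; Gushchin, 2014). We prove the forms we need.

## 3 Preliminaries

**Regularized MDPs.** Let $\mathcal Z$ be a set of $K$ state-action pairs, with transition kernel $P$ and mean reward $r:\mathcal Z\to[0,1]$. Fix an initial law $\rho$, a discount $\gamma\in[1/2,1)$ and a temperature $\beta>0$, and put $H=1/(1-\gamma)$. All policies below, including $\pi_{\rm ref}$, are stationary and give every action positive probability. For the chain $z_t=(s_t,a_t)$ of a policy $\pi$ started from $\rho$, write
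$$\langle f\rangle_\pi=\mathbb E^\pi\sum_{t\ge0}\gamma^tf(z_t)=H\sum_zd^\pi(z)f(z).$$
This defines the occupancy $d^\pi$. The regularized value is $V^\pi(\rho)=\langle r-\beta\log(\pi/\pi_{\rm ref})\rangle_\pi$.

For $Q\in[0,H]^{\mathcal Z}$ let
$$V_Q(s)=\beta\log\sum_a\pi_{\rm ref}(a|s)e^{Q(s,a)/\beta}\in[0,H],\qquad \pi_Q=\pi_{\rm ref}\,e^{(Q-V_Q)/\beta}.$$
The map $Q\mapsto V_Q$ is $1$-Lipschitz in the sup norm. Write $\pi Q(s)=\sum_a\pi(a|s)Q(s,a)$. Averaging $V_Q=Q-\beta\log(\pi_Q/\pi_{\rm ref})$ over any policy $\pi$ gives, at each state,
$$V_Q=\pi Q-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})+\beta\,\mathrm{KL}(\pi\|\pi_Q)\le\pi Q+\beta\,\mathrm{KL}(\pi\|\pi_Q).\tag{1}$$

The optimal policy is $\pi^*=\pi_{Q^*}$, where $Q^*\in[0,H]^{\mathcal Z}$ solves $Q^*=r+\gamma PV^*$ with $V^*=V_{Q^*}$. The loss of $\pi$ is $\mathrm{SubOpt}(\pi)=V^{\pi^*}(\rho)-V^\pi(\rho)$. We use the labels $*$ and ${\rm ref}$ for quantities under $\pi^*$ and $\pi_{\rm ref}$.

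**Data.** An *outcome* at $z$ is a pair $(R,s')$ whose law depends only on $z$, with $R\in[0,1]$, $\mathbb ER=r(z)$ and $s'\sim P(\cdot|z)$. Its two components may be dependent.

- **(D1) Fixed design.** We observe $n$ independent pairs drawn from a law $\mu$ on $\mathcal Z$, each with a fresh outcome.
- **(D2) Reference trajectories.** We observe $n$ steps of $\pi_{\rm ref}$ started from $\rho$, each with a fresh outcome. After each step, independently with probability $1-\gamma$, the process restarts from $\rho$; otherwise it continues from $s'$. Restarts are observed, and they cut the stream into i.i.d. *segments*.

**Coverage.** For $E\subseteq\mathcal Z$ put $C_\Sigma(E)=\sum_{z\in E}d^*(z)/\mu(z)$, with $0/0=0$. The concentrability is $C=\max_zd^*(z)/\mu(z)$, so $C_\Sigma(\mathcal Z)\le KC$.

**Concentration inequalities.** We use the following facts, for any $\iota>0$.

- **(C1)** (Maurer and Pontil, 2009, Theorems 4 and 10.) Let $X_1,\dots,X_m\in[0,H]$ be i.i.d. with mean $q$ and variance $\sigma^2$, where $m\ge2$. Let $\bar X$ be their average and $\hat\sigma^2=\frac1m\sum_i(X_i-\bar X)^2$. For each choice of sign, with probability at least $1-2e^{-\iota}$,
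$$\pm(\bar X-q)\le\hat\sigma\sqrt{\frac{2\iota}{m-1}}+\frac{7H\iota}{3(m-1)}.$$
With probability at least $1-e^{-\iota}$, $\hat\sigma\le\sigma+H\sqrt{2\iota/(m-1)}$.
- **(C2)** (Chernoff.) A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.
- **(C3)** (Bernstein; Boucheron et al., 2013, Theorem 2.10.) Suppose independent variables $N_i$ satisfy $\sum_i\mathbb E|N_i|^k\le\frac{k!}2\nu c^{k-2}$ for all integers $k\ge2$. Then $|\sum_i(N_i-\mathbb EN_i)|\le\sqrt{2\nu\iota}+c\iota$ with probability at least $1-2e^{-\iota}$.

## 4 Upper bounds

**Pessimistic soft value iteration.** Fix $\delta\in(0,1)$ and $\iota\ge\log(5K/\delta)$. Suppose the pair $z$ has $n_z\ge1$ outcomes $(R_i,s_i')$. For $Q\in[0,H]^{\mathcal Z}$ form the targets $X_i=R_i+\gamma V_Q(s_i')$, which lie in $[0,H]$. With $\bar X$ and $\hat\sigma(X)$ as in (C1), set
$$\mathcal T(Q)(z)=\max\{0,\ \bar X-b(X)\},\qquad b(X)=\max\Big\{4\hat\sigma(X)\sqrt{\iota/n_z},\ 16H\iota/n_z\Big\}.$$
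If $n_z=0$, set $\mathcal T(Q)(z)=0$. Liu's definition also truncates at $H$, which has no effect because $\bar X\le H$.

**Lemma 1 (contraction).** *The map $\mathcal T$ is a $\gamma$-contraction of $[0,H]^{\mathcal Z}$ in the sup norm.*

PSVI computes the fixed point $\hat Q$ and returns $\hat\pi=\pi_{\hat Q}$. We write $\hat V=V_{\hat Q}$.

**The loss in terms of the slack.** The *slack* is the Bellman residual $\zeta=r+\gamma P\hat V-\hat Q$. Since $\hat Q=\hat V+\beta\log(\hat\pi/\pi_{\rm ref})$, every policy $\pi$ satisfies
$$r-\beta\log\frac{\pi}{\pi_{\rm ref}}=\zeta-\beta\log\frac{\pi}{\hat\pi}+(\hat V-\gamma P\hat V).$$
The last term telescopes along the chain, so $V^\pi(\rho)=\hat V(\rho)+\langle\zeta-\beta\log(\pi/\hat\pi)\rangle_\pi$. Subtracting the case $\pi=\hat\pi$ from the case $\pi=\pi^*$ gives
$$\mathrm{SubOpt}(\hat\pi)=\langle\zeta\rangle_*-\langle\zeta\rangle_{\hat\pi}-\beta\Delta,\qquad\Delta=\langle\log(\pi^*/\hat\pi)\rangle_*\ge0.\tag{2}$$

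We bound the slack by a product of two functions, one measuring variance and the other the shortage of data. Let $\sigma^2(z)$ be the variance of $R+\gamma\hat V(s')$ for a fresh outcome at $z$, with $\hat V$ held fixed. Put
$$v(z)=\sigma^2(z)+H\zeta(z),\qquad w(z)=\min\{1,\ 64\iota/n_z\},$$
where $w(z)=1$ if $n_z=0$. Because $v$ includes $H\zeta$, a single inequality covers the variance part of the penalty, its floor, and the pairs without data.

**Lemma 2 (slack).** *Suppose the counts $n_z$ are deterministic and all outcomes are independent. With probability at least $1-\delta$, at every pair,*
$$\zeta\ge0\quad\text{and}\quad\zeta^2\le vw.\tag{3}$$

**Lemma 3 (total variance along the learner's path).** *If $\zeta\ge0$, then the chain of $\hat\pi$ started at any pair satisfies $\mathbb E\sum_{t\ge0}\gamma^tv(z_t)\le2H^2$.*

**Lemma 4 (change of measure).** *Let $\pi,\pi'$ be policies, and let $f,v,w:\mathcal Z\to[0,\infty)$ be any functions with $f^2\le vw$. Suppose the chain of $\pi'$ started at any pair satisfies $\mathbb E\sum_{t\ge0}\gamma^tv(z_t)\le A$. Then*
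$$\langle f\rangle_\pi-\langle f\rangle_{\pi'}\le\sqrt{8A\,\langle w\rangle_\pi\,\langle\log(\pi/\pi')\rangle_\pi}.$$

The hypothesis on $v$ concerns only $\pi'$, while $w$ is averaged only under $\pi$. This separation is what removes the need for an energy bound.

**Rates.** Under (D2) we use Liu's *subsampled estimator*. Let $M=\lfloor n/(4H)\rfloor$ and $\eta=H\iota$. Assign the first $2M$ segments alternately to an auxiliary half and a main half. Let $S_z$ and $S_z'$ be their respective numbers of visits to $z$, and put
$$\tilde n_z=\min\Big\{\lceil2MH\rceil,\ \big\lfloor\max\{0,\ S_z-16\sqrt{\eta S_z}-16\eta\}\big\rfloor\Big\}.$$
The estimator runs PSVI on the first $\tilde n_z$ main-half outcomes at each $z$. It returns $\pi_{\rm ref}$ if fewer than $2M$ segments are complete or if $S'_z<\tilde n_z$ for some $z$.

**Theorem 5 ($H^3$ rate for every temperature).** *Let $\beta>0$ and $\iota\ge\log(5K/\delta)$.*

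*(a) Under (D1), with probability at least $1-2\delta$, the following holds for all $E\subseteq\mathcal Z$:*
$$\mathrm{SubOpt}(\hat\pi)\le\frac{4H^3}{\beta}\,\mathcal E,\qquad\text{where}\quad\mathcal E=\frac{128\,\iota\,C_\Sigma(E)}n+d^*(E^c).$$
*In particular, $\mathrm{SubOpt}(\hat\pi)\le512H^3C_\Sigma(\mathcal Z)\iota/(\beta n)$.*

*(b) Under (D2), let $n\ge68H$ and $\mu=d_{\rm ref}$, and replace $n$ in $\mathcal E$ by $MH\ge4n/17$. With probability at least $1-2\delta-e^{-M/2}$, the subsampled estimator obeys the first bound of (a) for all $E\subseteq\{z:nd_{\rm ref}(z)\ge17408H\iota\}$.*

This implies Theorem 5 of Liu (2026a) in full. That theorem takes $\iota=\log(8KH\bar n^2/\delta)$, with $\bar n=n$ in (a) and $\bar n=\lceil2MH\rceil$ in (b), and both choices are allowed here. It assumes $\beta\ge1.4H$ and has an additional factor $2+\log n$ in the first term. It also restricts (a) to $E\subseteq\{z:n\mu(z)\ge16\iota\}$, and in (b) it replaces $n$ by the smaller number $MH/4$.

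At small temperatures a second bound can be better.

**Proposition 6.** *On the same events and for the same sets as in Theorem 5, $\mathrm{SubOpt}(\hat\pi)\le\sqrt{4H^3\mathcal E}$.*

Taking $E=\mathcal Z$ in the two bounds gives the sample complexity.

**Corollary 7.** *Under (D1), for all $\beta,\epsilon>0$, PSVI has loss at most $\epsilon$ with probability at least $1-2\delta$ as soon as*
$$n\ge\frac{512\,KCH^3\iota}{\epsilon\max\{\epsilon,\beta\}}.$$

The loss never exceeds $H+H^2$, because $\beta\log(\hat\pi/\pi_{\rm ref})\le H$. For $\epsilon\le H$, the choice $\delta=\epsilon/(4H^2)$ therefore gives expected loss at most $2\epsilon$. So Corollary 7 matches the lower bound of Liu (2026a, Theorem 7), up to the logarithm, throughout the range of that bound.

**Proof ideas.** Suppose (3) holds. Lemma 3 lets us apply Lemma 4 with $\pi=\pi^*$, $\pi'=\hat\pi$, $f=\zeta$ and $A=2H^2$. By (2),
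$$\mathrm{SubOpt}(\hat\pi)\le4H\sqrt{\langle w\rangle_*\Delta}-\beta\Delta\le\frac{4H^2\langle w\rangle_*}{\beta}=\frac{4H^3}\beta\sum_zd^*(z)w(z).\tag{4}$$
It remains only to bound the counts from below. Appendix A proves Lemmas 3 and 4, and Appendix B supplies the remaining proofs.

## 5 Coverage by the reference policy

Lemma 3 applies Jensen's inequality to a function of the value, using $V_Q\le\pi_QQ$. The same device gives Liu's coverage theorem. Let $T$ be independent of the chain, with $\Pr(T=t)=(1-\gamma)\gamma^t$. Let $\mathbb P^*$ and $\mathbb P_{\rm ref}$ be the laws of the killed path $(z_0,\dots,z_T)$ under the two policies.

**Theorem 8.** *For every $\beta>0$, every $c>1$ and every event $F$ of the killed path,*
$$\mathbb P_{\rm ref}(F)\ge(1-1/c)^{cH/\beta}\;\mathbb P^*(F)^{1+cH/\beta}.$$

Since $z_T$ has law $d^\pi$, the same inequality relates $d_{\rm ref}(E)$ and $d^*(E)$. Liu (2026a, Theorem 8) requires $c>\sqrt{32(e-2)}\approx4.79$, and the prefactor there is at most $(1-2/c)^{cH/(2\beta)}$, which is smaller than ours. At $c=6$ the prefactor improves from $e^{-2.75H/\beta}$ to $e^{-1.1H/\beta}$.

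The proof, in Appendix C, keeps Liu's reduction to a moment of the likelihood ratio. It bounds that moment by a one-step induction, with no martingale concentration.

## 6 Discussion

### 6.1 Limitations

We do not revisit Liu's lower bounds or the counterexample for the plug-in estimator. Our reduction from trajectories to independent samples is Liu's, and it keeps the threshold of order $H\iota$ on the expected counts. We have not optimized the constants, and we do not know whether Theorem 8 has an analogue for $c\le1$.

### 6.2 Conclusion

PSVI attains the $H^3$ rate at every temperature. The variance of the estimated value is easy to sum under the policy built from that value, and the negative divergence in (2) pays for the passage to the optimal policy. Lemma 4 uses nothing about the estimator, so it may also be useful for other pessimistic methods.

## A Total variance and change of measure

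The data are fixed throughout this appendix.

**Proof of Lemma 3.** The function $\phi(x)=x^2+Hx$ is convex and increasing on $[0,H]$. Let $X=R+\gamma\hat V(s')$ for a fresh outcome at a given pair. Its mean is $\hat Q+\zeta$, and $X\le(1-\gamma)H+\gamma\hat V(s')$. Since $\hat Q,\zeta\ge0$,
$$v+\phi(\hat Q)\le\sigma^2+\phi(\hat Q+\zeta)=\mathbb E\phi(X)\le(1-\gamma)\phi(H)+\gamma P\phi(\hat V)=2H+\gamma P\phi(\hat V).$$
Sum this with weights $\gamma^t$ along the chain of any policy $\pi$, with any law for $z_0$. Dropping the term $-\phi(\hat Q(z_0))\le0$ gives
$$\mathbb E^\pi\sum_{t\ge0}\gamma^tv(z_t)\le2H^2+\sum_{t\ge1}\gamma^t\,\mathbb E^\pi\big[\phi(\hat V(s_t))-\phi(\hat Q(z_t))\big].\tag{5}$$
By (1) and Jensen's inequality, $\phi(\hat V)\le\phi(\hat\pi\hat Q)\le\hat\pi\phi(\hat Q)$. Hence for $\pi=\hat\pi$ every term of the last sum is nonpositive. ∎

**Proof of Lemma 4.** Write $\mathbb E$ and $\mathbb E'$ for expectations under $\pi$ and $\pi'$, and define
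$$L_t=\prod_{k=0}^t\frac{\pi(a_k|s_k)}{\pi'(a_k|s_k)},\qquad U_t=\max\{1,L_0,\dots,L_t\},\qquad G_t=(\sqrt{U_t}-1)^2,$$
with $U_{-1}=1$ and $G_{-1}=0$. For each $t$ these variables take finitely many values, and $\mathbb E'[L_tY]=\mathbb EY$ for every function $Y$ of $(z_0,\dots,z_t)$.

*Cauchy–Schwarz.* We have $L_t-1\le2\sqrt{L_t}(\sqrt{L_t}-1)\le2\sqrt{L_tG_t}$ and $0\le f\le\sqrt{vw}$. Therefore
$$\langle f\rangle_\pi-\langle f\rangle_{\pi'}=\sum_t\gamma^t\,\mathbb E'[(L_t-1)f(z_t)]\le2\,\langle w\rangle_\pi^{1/2}\Big(\mathbb E'\sum_t\gamma^tG_tv(z_t)\Big)^{1/2}.\tag{6}$$

*Summation by parts.* The increment $G_k-G_{k-1}$ is nonnegative and is determined by $(z_0,\dots,z_k)$. The Markov property at time $k$ and the hypothesis on $v$ give
$$\begin{aligned}\mathbb E'\sum_t\gamma^tG_tv(z_t)&=\sum_k\mathbb E'\Big[(G_k-G_{k-1})\sum_{t\ge k}\gamma^tv(z_t)\Big]\\&\le A\sum_k\gamma^k\,\mathbb E'[G_k-G_{k-1}]=A(1-\gamma)\sum_t\gamma^t\,\mathbb E'G_t.\end{aligned}\tag{7}$$

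*The running maximum.* For every $k$,
$$U_k-U_{k-1}\le L_k\log(U_k/U_{k-1}).$$
Indeed, either both sides vanish, or $L_k=U_k$ and this is the inequality $1-1/y\le\log y$. Take expectations under $\pi'$, sum over $k\le t$, and then use $\log y\le y-1$:
$$\mathbb E'U_t-1\le\mathbb E\log U_t=2\,\mathbb E\log L_t+2\,\mathbb E\log\frac{\sqrt{U_t}}{L_t}\le2\,\mathbb E\log L_t+2\,\mathbb E'\sqrt{U_t}-2.$$
This rearranges to $\mathbb E'G_t\le2\,\mathbb E\log L_t$.

Finally, $(1-\gamma)\sum_t\gamma^t\,\mathbb E\log L_t=\langle\log(\pi/\pi')\rangle_\pi$. So (7) is at most $2A\langle\log(\pi/\pi')\rangle_\pi$, and (6) gives the lemma. ∎

## B Remaining proofs for Section 4

### B.1 The contraction

**Proof of Lemma 1.** Fix $z$ with $n_z\ge1$ and put $x=\iota/n_z$. Let $X,Y\in[0,H]^{n_z}$ be the target vectors of $Q$ and $Q'$, and let $\theta=\gamma\|Q-Q'\|_\infty$. The vector $D=X-Y+\theta$ is nonnegative. Using the empirical covariance,
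$$\hat\sigma^2(X)-\hat\sigma^2(Y)=\widehat{\mathrm{Cov}}(D,X+Y)\le2H\bar D.$$
Since $b^2=\max\{16x\hat\sigma^2,(16Hx)^2\}$, it follows that $b(X)^2-b(Y)^2\le32Hx\bar D$. The floor gives $b(X)+b(Y)\ge32Hx$, so
$$b(X)-b(Y)\le\bar D=\bar X-\bar Y+\theta.$$
Thus $\bar Y-b(Y)\le\bar X-b(X)+\theta$. Taking positive parts and exchanging $Q$ and $Q'$ gives $|\mathcal T(Q)(z)-\mathcal T(Q')(z)|\le\theta$. ∎

### B.2 The slack

**Proof of Lemma 2.** It suffices to show that (3) fails at a fixed pair $z$ with probability at most $5e^{-\iota}$. We always have $\zeta\le H$, so $\zeta\ge0$ already implies $\zeta^2\le H\zeta\le v$.

If $n_z\le1$, then $\hat Q(z)=0$, either by definition or because $b\ge H$. Then $\zeta(z)\ge0$ and $w(z)=1$, so (3) holds. Now let $n_z\ge2$ and $x=\iota/n_z$. We must show that $\zeta\ge0$ and $\zeta^2\le64xv$ at $z$. Condition on the outcomes at all other pairs.

*A scalar fixed point.* For $u\in[0,H]$, replace the $z$-coordinate of $\mathcal T$ by the constant $u$, and let $Q^u$ be the fixed point of this contraction. It does not depend on the outcomes at $z$. By Lemma 1,
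$$\|Q^u-Q^{u'}\|_\infty\le\max\{|u-u'|,\ \gamma\|Q^u-Q^{u'}\|_\infty\},$$
so $u\mapsto Q^u$ is $1$-Lipschitz. Hence $h(u)=\mathcal T(Q^u)(z)$ is $\gamma$-Lipschitz, and $h(u)-u$ is decreasing. For $\hat u=\hat Q(z)$, uniqueness of the fixed point gives $Q^{\hat u}=\hat Q$, so $h(\hat u)=\hat u$. Therefore
$$\hat u\ge u\ \Rightarrow\ h(u)\ge u,\qquad\qquad\hat u\le u\ \Rightarrow\ h(u)\le u.\tag{8}$$

*Concentration at one value of $u$.* Let $q_u$ and $\sigma_u$ be the mean and standard deviation of $R+\gamma V_{Q^u}(s')$ for an outcome at $z$, and put
$$B_u=\max\{8\sigma_u\sqrt x+16Hx,\ 32Hx\}.$$
For fixed $u$ the targets are i.i.d. The deviation bound in (C1) is at most $2\hat\sigma\sqrt x+8Hx\le b$. The last bound in (C1) gives $\hat\sigma\le\sigma_u+2H\sqrt x$, and hence $2b\le B_u$. Since $h(u)=\max\{0,\bar X-b\}$ and $q_u\ge0$,
$$\Pr\big(h(u)>q_u\big)\le2e^{-\iota},\qquad\Pr\big(h(u)<q_u-B_u\big)\le3e^{-\iota}.\tag{9}$$

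*Passing to $\hat u$.* Under our conditioning, the set $I=\{u:u>q_u\}$ is deterministic. By (8) and (9), $\Pr(\hat u\ge u)\le2e^{-\iota}$ for each $u\in I$. These events are nested, so their union is a union along a monotone sequence and obeys the same bound. That union contains $\{\hat u\in I\}$. The same reasoning, with the events $\{\hat u\le u\}$, shows that $\hat u$ lies in $\{u:u<q_u-B_u\}$ with probability at most $3e^{-\iota}$.

Outside these two events, $\zeta(z)=q_{\hat u}-\hat u$ lies in $[0,B_{\hat u}]$, and $\sigma_{\hat u}=\sigma(z)$. So either $\zeta\le32Hx$, or $0<\zeta-16Hx\le8\sigma\sqrt x$. Multiplying by $\zeta$ in the first case and squaring in the second gives
$$\zeta^2\le64x\sigma^2+32Hx\zeta\le64xv.\qquad∎$$

### B.3 Proof of Theorem 5(a)

By (C2) and a union bound, with probability at least $1-\delta$ every pair with $n\mu(z)\ge8\iota$ has $n_z\ge n\mu(z)/2$. On this event,
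$$w(z)\le\min\{1,\ 128\iota/(n\mu(z))\}$$
at all pairs, because the right side equals $1$ when $n\mu(z)<8\iota$. Using the second entry of the minimum on $E$ and the first on $E^c$ gives $\sum_zd^*(z)w(z)\le\mathcal E$ for every $E$.

Lemma 2, applied conditionally on the sampled pairs, gives (3) with probability at least $1-\delta$. On both events, (4) is the claim. ∎

### B.4 Proof of Theorem 5(b)

This reduction follows Liu (2026a) and Li et al. (2024). Extend the stream indefinitely, so that its first $2M$ segments are always defined. We take a union bound over three events.

*Enough segments.* The number of restarts in $n$ steps is binomial with mean $n/H\ge4M$. By (C2), the data contain $2M$ complete segments except with probability $e^{-M/2}$.

*Enough visits.* Let $N$ be the number of visits to $z$ in one segment, so $\mathbb EN=Hd_{\rm ref}(z)$. By the Markov property, given $N\ge1$ the variable $N$ is geometric on $\{1,2,\dots\}$. Its mean $g$ is at most $H$, because each visit is followed by a restart with probability $1/H$. Its $k$-th moment is at most its $k$-th rising factorial moment $k!\,g^k$. Hence $\mathbb EN^k\le k!\,H^{k-1}\mathbb EN$.

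Put $\lambda=MHd_{\rm ref}(z)$ and apply (C3) to each half with $\nu=2H\lambda$ and $c=H$. Except with probability $4Ke^{-\iota}\le\delta$, at every pair both $S_z$ and $S'_z$ are within $2\sqrt{\eta\lambda}+\eta$ of $\lambda$. This implies
$$\sqrt{S_z},\ \sqrt{S'_z}\ \in\ \big[\sqrt\lambda-3\sqrt\eta,\ \sqrt\lambda+\sqrt\eta\big].$$
In particular $\sqrt{S_z'}\ge\sqrt{S_z}-4\sqrt\eta$, so $S'_z\ge\max\{0,S_z-8\sqrt{\eta S_z}\}\ge\tilde n_z$.

Since $n\ge68H$, we have $MH\ge n/4-H\ge4n/17$. A pair with $nd_{\rm ref}(z)\ge17408H\iota$ therefore has $\lambda\ge4096\eta$, and
$$S_z-16\sqrt{\eta S_z}-16\eta\ge\Big[\Big(\frac{61}{64}\Big)^2-\frac{65}{256}-\frac1{256}\Big]\lambda\ge0.65\lambda\ge\frac\lambda2+1.$$
As $\lambda\le MH$, such a pair has $\tilde n_z\ge MHd_{\rm ref}(z)/2$.

*Independent outcomes.* Generate the main half by drawing in advance an infinite i.i.d. list of outcomes for each pair, and reading the next entry at each visit. This preserves the law of the data, because the next unread entry is independent of everything revealed so far. The lists are independent of the auxiliary half, which determines $(\tilde n_z)$. Conditionally on that half, Lemma 2 applies to PSVI run on the first $\tilde n_z$ entries of each list. So (3) holds for this run, with $n_z=\tilde n_z$, except with probability $\delta$.

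On the first two events, this run is exactly the subsampled estimator, and $w(z)\le128\iota/(MHd_{\rm ref}(z))$ on every allowed set $E$. Hence $\sum_zd^*(z)w(z)\le\mathcal E$, and (4) completes the proof. ∎

### B.5 Proof of Proposition 6

Put $W=\langle w\rangle_*$. On the events above, (3) holds and $W\le H\mathcal E$, so it suffices to show $\mathrm{SubOpt}(\hat\pi)\le2H\sqrt W$. Since $V^{\hat\pi}(\rho)=\hat V(\rho)+\langle\zeta\rangle_{\hat\pi}\ge0$, the loss is at most $H$. We may therefore assume $W\le1/4$.

The function $\phi$ has slope at most $3H$ on $[0,H]$. By (1) and Jensen's inequality, at every state,
$$\phi(\hat V)\le\pi^*\phi(\hat Q)+3H\beta\,\mathrm{KL}(\pi^*\|\hat\pi).$$
So (5) gives $\langle v\rangle_*\le2H^2+3H\beta\Delta$. By (2), (3) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathrm{SubOpt}(\hat\pi)&\le\sqrt{W\langle v\rangle_*}-\beta\Delta\le H\sqrt{2W}+\big(\sqrt{3HW\beta\Delta}-\beta\Delta\big)\\&\le H\sqrt{2W}+\tfrac34HW\le2H\sqrt W.\qquad∎\end{aligned}$$

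## C Proof of Theorem 8

Let $\lambda=1/(cH)$ and $\alpha=\lambda\beta$. The likelihood ratio $L=d\mathbb P^*/d\mathbb P_{\rm ref}$ is the product of the action ratios up to time $T$, so
$$L^\alpha=\exp\Big(\lambda\sum_{t\le T}\big(Q^*(z_t)-V^*(s_t)\big)\Big).$$
For the chain of $\pi^*$ started at $s$, put $g_k(s)=(1-1/c)\,\mathbb E^*_s[L^\alpha\mathbf 1\{T<k\}]$. We show by induction that $g_k\le1-\lambda V^*$. This holds for $g_0=0$.

Conditioning on the first step gives
$$g_{k+1}(s)=\sum_a\pi^*(a|s)\,e^{\lambda(Q^*(s,a)-V^*(s))}\big[(1-\gamma)(1-1/c)+\gamma Pg_k(s,a)\big].$$
By the induction hypothesis and $r\le1$, the bracket is at most $1-\lambda-\lambda\gamma PV^*\le1-\lambda Q^*$. The function $\psi(q)=e^{\lambda q}(1-\lambda q)$ has derivative $-\lambda^2qe^{\lambda q}$, so it is concave and decreasing for $q\ge0$. Since $\pi^*Q^*\ge V^*$ by (1),
$$g_{k+1}\le e^{-\lambda V^*}\,\pi^*\psi(Q^*)\le e^{-\lambda V^*}\psi(V^*)=1-\lambda V^*.$$

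Letting $k\to\infty$ and averaging over $\rho$ gives $\mathbb E_{\rm ref}L^{1+\alpha}=\mathbb E^*L^\alpha\le(1-1/c)^{-1}$. By Hölder's inequality,
$$\mathbb P^*(F)^{1+\alpha}=\big(\mathbb E_{\rm ref}[L\mathbf 1_F]\big)^{1+\alpha}\le(1-1/c)^{-1}\,\mathbb P_{\rm ref}(F)^\alpha.$$
Raising both sides to the power $1/\alpha=cH/\beta$ proves the theorem. ∎
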